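# Efficiently Maintaining Sparse Navigable Graphs Under Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

Search graphs for nearest neighbor search are updated constantly, but the known algorithms for near-optimally sparse navigable graphs treat a fixed dataset. We give a fully dynamic algorithm.

For any distance function, any $\alpha\ge1$ and any window length $w\le n$, it maintains an $\alpha$-navigable graph on at most $n$ points in $\tilde O(n^2/w)$ amortized time per insertion or deletion. Against an oblivious adversary, with high probability, the out-degree of every vertex is within a factor $O(\log n)$ of the fewest distinct out-neighbors it could have used, in hindsight, during the last $w$ updates. In particular, if some offline solution keeps $O(kn)$ edges and changes $O(k)$ of them per update, the algorithm keeps $O(kn\log n)$ edges in $\tilde O(n)$ time per update.

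We also show that this tradeoff is optimal for the per-vertex guarantee. Under the randomized Strong Exponential Time Hypothesis, a window of length $n^\gamma$ with $0\le\gamma<1$ requires update time $n^{2-\gamma-o(1)}$, even for insertions alone in a metric space. Thus, competing with the current optimum at every moment is essentially as expensive as rebuilding after every insertion.

## 1 Introduction

Graph indexes such as HNSW [MY20] and DiskANN [SDK+19] are among the most widely used tools for nearest neighbor search. They store a directed graph on the dataset and answer a query by repeatedly moving to an out-neighbor that is closer to it. The graph needs enough edges for this walk to succeed, while every edge costs memory and distance computations.

Real datasets change, so deployed indexes also have rules for linking a new point and for patching the hole left by a deleted one [SSKS21]. These rules are heuristics. This paper asks what can be guaranteed.

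### 1.1 Navigable Search Graphs

A *distance function* $d$ is symmetric, vanishes on identical points, and is positive on distinct points. We need neither the triangle inequality nor general position.

**Definition 1.** For $\alpha\ge 1$, a directed graph on $P$ is *$\alpha$-navigable* if, for all distinct $s,t\in P$, the vertex $s$ has an out-neighbor $u$ with $\alpha\,d(u,t)<d(s,t)$.

The case $\alpha=1$ is ordinary navigability [DGM+24]. For $\alpha>1$ the property is also called $\alpha$-shortcut reachability. In a metric space, it makes greedy search return a $(\frac{\alpha+1}{\alpha-1}+\varepsilon)$-approximate nearest neighbor of every query [IX23].

### 1.2 Efficient Graph Maintenance

Conway et al. [CDF+25] and Khanna, Padaki and Waingarten [KPW25] observed that choosing an out-neighborhood is a set cover problem, and that an $o(\log n)$ approximation is NP-hard. Conway et al. approximate every degree within $O(\log n)$, in $\tilde O(n^2)$ time for $\alpha=1$ and $\tilde O(n^{2.5})$ time in general. Later work treats resource augmentation [CDF+26] and near-quadratic construction for every $\alpha$ [CZ26].

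All of this work concerns a fixed point set. We study the next question:

> *How quickly can a near-optimally sparse navigable graph be kept up to date as points are inserted and deleted?*

The benchmark needs care. Take $1<\alpha<2$ and $n-1$ points at mutual distance $2$. Only the complete graph is $\alpha$-navigable. After inserting a point at distance $1$ from all of them, a star suffices. Repeatedly inserting and deleting this point forces $\Omega(n^2)$ edge changes per update on any algorithm that stays close to the current optimum.

We therefore compare with the edges that any solution must have used recently. Let $P_i$ be the point set after update $i$, with $P_i=\emptyset$ for $i\le0$. A reinserted point counts as a new point.

**Definition 2 (Window optimum).** $\mathsf{OPT}_s[a,b]$ is the smallest size of a set $S$ with the following property. For every $i\in[a,b]$ with $s\in P_i$, and every $t\in P_i\setminus\{s\}$, some $u\in S\cap P_i$ satisfies $\alpha\,d(u,t)<d(s,t)$.

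Thus $\mathsf{OPT}_s[i,i]$ is the optimal out-degree of $s$ for the point set $P_i$. In general, $\mathsf{OPT}_s[a,b]$ is the fewest distinct out-neighbors that $s$ can use during $[a,b]$, given unlimited computation and knowledge of the future.

### 1.3 Our Results

Our main result is that $n$ arbitrary updates can be absorbed in about the time needed to build one static graph.

**Theorem 1.** *Let $\alpha\ge1$ and $1\le w\le n$. There is a randomized algorithm with the following guarantees for every distance function and every sequence of insertions and deletions with $|P_i|\le n$.*

1. *After update $i$ it holds explicit adjacency lists of an $\alpha$-navigable graph $G_i$ whose vertex set is exactly $P_i$.*
2. *Any $w$ consecutive updates take $\tilde O(n^2)$ time. The space is $\tilde O(n^2)$.*
3. *If the sequence is fixed in advance, then for each $i$, with high probability, every $s\in P_i$ has out-degree $O(\log n)\cdot\mathsf{OPT}_s[i-w+1,i]$ in $G_i$.*

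Deleted points are removed from the graph immediately. The theorem also holds for $\tau$-monotonic graphs (see Section 3).

For $w=1$ the theorem is a static construction, which we do not claim as new. For $w=n/\operatorname{polylog}n$ it gives, to our knowledge, the first instance-by-instance sparsity guarantee with nearly linear update time. The next statement explains that guarantee.

**Corollary 1.1.** *Fix an update sequence and any $\alpha$-navigable graphs $G_i^*$ on its sets $P_i$. Let $R_i^*$ be the number of edges that disappear from these graphs during the $w$ updates ending at $i$. With high probability,*
$$|E(G_i)|=O(\log n)\cdot\big(|E(G_i^*)|+R_i^*\big).$$

*Proof.* The current out-neighbors of $s$ in $G_i^*$, together with those it lost during the window, form a feasible set in Definition 2. Sum over $s\in P_i$. ∎

For example, suppose some solution has at most $kn$ edges and changes $k\operatorname{polylog}n$ edges per update. With a suitable $w=n/\operatorname{polylog}n$, we keep $O(kn\log n)$ edges in $\tilde O(n)$ amortized time. The running time does not depend on $k$.

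Our second result shows that the dependence on $w$ cannot be improved by a polynomial factor.

**Theorem 2.** *Assume the randomized Strong Exponential Time Hypothesis (SETH). Fix $\alpha\ge1$, $\gamma\in[0,1)$ and $\varepsilon>0$, and let $w=\lceil n^\gamma\rceil$. No algorithm processes up to $n$ insertions in a metric space in total time $O(n\cdot n^{2-\gamma-\varepsilon})$ while ensuring the following at each fixed time $i$, with probability at least $2/3$: its graph is $\alpha$-navigable, and every $s$ has out-degree at most*
$$2^{(\log n)^{1/4}}\cdot\mathsf{OPT}_s[i-w+1,i].$$

Theorem 2 concerns individual degrees, and its instances contain tied distances. We do not prove it for algorithms that only approximate the total number of edges.

Finally, on random data the window usually costs only a constant factor.

**Theorem 3.** *Suppose the inserted points are i.i.d. and almost surely distinct. Suppose it is fixed in advance which updates are insertions, and which insertion each deletion undoes. Use Theorem 1 with $w=\lfloor n/\log^3n\rfloor$, so that the amortized update time is $\tilde O(n)$.*

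*Then all but an $O(1/\log n)$ fraction of the sizes in $[n/2,n]$ have the following property. Whenever $P_i$ has that size, each fixed $s\in P_i$ has out-degree $O(\log n)\cdot\mathsf{OPT}_s[i,i]$ with probability $1-O(1/\log n)$. The exceptional sizes do not depend on the pattern of updates.*

**Related Work.** Dynamic set cover is usually studied under element updates, with update time at least proportional to the frequency of an element [GKKP17, AAG+19]. Here one update changes an element *and a set* in each of $n$ instances, frequencies can be $\Omega(n)$, and we can afford only polylogarithmic amortized time per instance.

Several of our ingredients are classical.

- Out-neighbors are chosen by iterative reweighting [Cla95, BG95], used as in online set cover [AAA+09].
- Landmarks, bunches, and the idea of bounding the number of bunches containing a point come from Thorup and Zwick [TZ01]. Stable lotteries [CJMW19] are a closely related notion for arbitrary rankings, and Roditty and Zwick [RZ12] maintain bunches in graphs under edge deletions.
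- Insertions use the logarithmic method [BS80].
- The lower bound uses the distributed PCP technique [ARW17] with the protocol of [AW09]. Abboud et al. [AAG+19] proved related SETH lower bounds for dynamic set cover.

The main new ingredient is the fully dynamic landmark structure of Section 4.

## 2 Technical Overview

### 2.1 Dynamic Navigability as Online Set Cover

For each *source* $s$ and *target* $t$, the out-neighborhood of $s$ must meet a ball around $t$. Suppose $k$ points suffice for $s$ throughout a window. Give every point a weight, and sample $O(k\log n)$ neighbors according to these weights. Whenever a ball is missed, double the weights in it. Only $O(k\log n)$ doublings can occur, since every missed ball contains one of the $k$ optimal points.

The difficulty is *finding* the missed balls. A deleted neighbor may have covered $\Omega(n)$ targets, and navigability fails if we overlook even one of them. Tracking coverage directly costs $n$ per edge, or $\tilde O(nk)$ per source. Our budget is $\tilde O(n)$ per source for the whole window.

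### 2.2 Algorithmic Techniques

**Shared Landmarks.** A source that needs about $k$ neighbors can afford edges to a common set of $O(k\log n)$ *landmarks*. Another neighbor $u$ matters for $t$ only if $u$ is closer to $t$ than every landmark is. We keep all such points in the *bunch* of $t$. If each point enters only $\tilde O(n/k)$ bunches, then tracking an edge costs $\tilde O(n/k)$, as required.

**Weights That Survive Deletions.** No small fixed set of landmarks achieves this. If many targets rank the points in the same order and the top point is repeatedly deleted, almost every point must take a turn as a landmark. We therefore bound only the number of landmarks *alive at one time*.

Each time a point enters a bunch, we multiply its sampling weight by $1+\eta$, where $\eta\approx k/n$. After $\tilde O(n/k)$ entries it is too heavy to enter another bunch. A target may cause a great deal of weight increase over time. However, its bunch only grows while the surviving members are light, so at most $\eta$ of that increase sits on surviving points. The total live weight is therefore $O(\eta n)$, whatever the order of deletions.

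**Reporting Only Actual Failures.** One landmark change can alter how $\Omega(n^2)$ pairs are covered, so we cannot visit those pairs. The balls around a fixed target are nested. It therefore suffices to compare the target's closest landmark with the smallest ball that has no other cover.

## 3 Preliminaries

**Balls and Rankings.** Put $r(s,t)=d(s,t)/\alpha$ and
$$B(s,t)=\{t\}\cup\{u:d(u,t)<r(s,t)\}.$$
A graph is $\alpha$-navigable exactly when each $s$ has an out-neighbor in $B(s,t)$ for every $t\ne s$.

Each target ranks the live points by distance, breaking ties by insertion order. We use three facts: balls are prefixes of this ranking, they are nested in the order of $r(s,t)$, and $s\notin B(s,t)$. These facts also hold for $r(s,t)=d(s,t)-\tau$, which defines $\tau$-monotonic graphs as in [CDF+25].

**Phases.** We split time into phases of $w$ updates and start afresh in each. If a phase begins at time $i_0$, we first insert the points of $P_{i_0}$ one by one. At most $M=2n$ points appear in a phase, and we number them $1,2,\dots$ in order of insertion. Put $L=\lfloor\log_2M\rfloor+1$.

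**Other Notation.** Distance evaluations, arithmetic operations and biased coin tosses take unit time. The notation $\tilde O$ hides powers of $\log n$. "With high probability" means with probability $1-n^{-c}$ for any desired constant $c$, and $C$ is a sufficiently large constant depending on $c$.

We use the following standard bound for adaptively chosen coins.

**Claim 3.1.** *Toss a sequence of coins, where coin $j$ succeeds with probability $1-e^{-\delta_j}$ and its rate $\delta_j\ge0$ is determined by the past.*

1. *The probability that the total rate reaches $\Lambda$ with no success is at most $e^{-\Lambda}$.*
2. *If the total rate never exceeds $\Lambda$, the probability of at least $3\Lambda$ successes is at most $e^{-\Lambda}$.*

*Proof.* Let $X$ count the successes so far, and let $D$ be the total rate so far. Then $\mathbf 1[X=0]e^{D}$ is a martingale and $e^{X-(e-1)D}$ is a supermartingale. Both are nonnegative and start at $1$. Apply the maximal inequality, using $3-(e-1)>1$ for the second part. ∎

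## 4 The Power of Dynamic Landmarks

**Lemma 4.1.** *Fix $1\le k\le2M$. In $\tilde O(n^2)$ time per phase, we can maintain a set $A_k$ of live points and, for every live $t$, a set $\mathrm{Bun}_k(t)$ of live points. For some $h_k=O(n\log^3n/k)$, they satisfy:*

- *(a) Every bunch has at most $h_k$ points. Every point is added to a bunch at most $h_k$ times in the entire phase.*
- *(b) $A_k$ changes $O(ML)$ times.*

*If the updates are fixed in advance, then with high probability the following also hold after every update:*

- *(c) $|A_k|=O(k\log n)$.*
- *(d) For all live $t,u$ with $u\notin\mathrm{Bun}_k(t)$, the target $t$ ranks some point of $A_k$ no later than $u$.*

### 4.1 Data Structure

Let $\eta=k/(4ML)\le1/2$. After $p$ insertions, partition $\{1,\dots,p\}$ into dyadic intervals according to the binary expansion of $p$. We call these the *active blocks*. At most $L$ blocks are active at once, and each point belongs to at most $L$ blocks during the phase. A block is built when it becomes active and discarded when it is merged. In between, it can only lose live points.

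Every live point, whatever its own block, is a target for every active block. A block $Q$ stores:

- a weight $y_u$ for each live $u\in Q$, initially $\eta$;
- for each live target $t$, its ranking of the live points of $Q$, and a prefix $\mathrm{Bun}^Q(t)$ of that ranking, initially empty;
- for each $u$ that entered $\mathrm{Bun}^Q(t)$, the weight $y_{u,t}$ that it had just before entering.

Define $\mathrm{load}(t)$ to be the sum of $y_{u,t}$ over the *live* points $u$ that entered $\mathrm{Bun}^Q(t)$.

> **Algorithm 1: Extend$(Q,t)$**
>
> While some live point of $Q$ is outside $\mathrm{Bun}^Q(t)$:
> 1. Let $u$ be the first such point in the ranking of $t$.
> 2. If $\mathrm{load}(t)+y_u\ge1$, stop. Call $u$ the *guard* of $t$.
> 3. Otherwise add $u$ to $\mathrm{Bun}^Q(t)$, set $y_{u,t}\gets y_u$, and then set $y_u\gets(1+\eta)y_u$.

When a block is built, run Extend for all live targets. When a target is inserted, run Extend for it in every active block. When a point of $Q$ is deleted, remove it from the bunches, adjust the loads, and run Extend$(Q,t)$ for all live $t$. Deleting a target does not undo the weight increases it caused. Targets are always handled in insertion order, so *all weights and bunches are deterministic functions of the updates*.

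When $Q$ is built, also draw an independent uniform $\theta_u\in[0,1]$ for each of its points. A live point is a *landmark* if $\theta_u\le Cy_u\ln n$ in its active block. Let $A_k$ be the set of landmarks. Let $\mathrm{Bun}_k(t)$ be the union of $\mathrm{Bun}^Q(t)$ over the active blocks.

### 4.2 Analysis

**Claim 4.2.** *The live points of a block always have total weight at most $2\eta M$.*

*Proof.* Every entry leaves $\mathrm{load}(t)<1$, and deletions can only reduce the load. The same bound continues to hold after $t$ itself is deleted, since nothing more enters its bunch. An entry of $u$ into the bunch of $t$ raises $y_u$ by exactly $\eta y_{u,t}$. Summing over all targets of the phase, live or deleted,
$$\sum_{u\in Q\text{ live}}y_u\;\le\;\eta|Q|+\eta\sum_t\mathrm{load}(t)\;\le\;2\eta M.\qquad∎$$

*Proof of Lemma 4.1.*

**(a)** Every weight is at least $\eta$, so $|\mathrm{Bun}^Q(t)|<1/\eta$. A point enters a bunch only while its weight is below $1$, and after $j$ entries its weight is $\eta(1+\eta)^j$. It therefore makes at most $1+2\eta^{-1}\ln(1/\eta)$ entries per block. Multiplying both bounds by $L$ proves (a).

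**(b)** Within a block, weights only increase. Each point thus becomes a landmark at most once, and stops being one at most once, per block.

**(c)** At a fixed time, the live points are landmarks independently. By Claim 4.2 the expected number is at most $L\cdot2\eta M\cdot C\ln n=\frac12Ck\ln n$. Apply a Chernoff bound, and a union bound over the phase.

**(d)** Fix a time, a target $t$, and an active block $Q$ with a live point outside $\mathrm{Bun}^Q(t)$. The last call to Extend$(Q,t)$ stopped at a guard. Since then no point of $Q$ has been deleted and no weight has decreased. The bunch and its guard therefore have total current weight at least $1$.

The probability that none of these points is a landmark is at most $e^{-C\ln n}$. Each of them is ranked no later than every live point of $Q$ outside the bunch. A union bound over times, targets and blocks proves (d).

**Running time.** For each pair $(Q,t)$ we sort once and move a pointer forward, at cost $O(|Q|\log n)$. The block sizes sum to at most $ML$, and there are at most $M$ targets. Each deletion additionally takes constant time per target. The total is $\tilde O(n^2)$. ∎

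## 5 A Nearly Linear Update Time Algorithm

We run the structure of Lemma 4.1 for every power of two $k\le2M$. Each live source $s$ has a *level* $k_s$, which is one of these powers, and a *private list* $N_s$ of live points. Its out-neighborhood is
$$(N_s\cup A_{k_s})\setminus\{s\}.$$
The private list is emptied whenever the level changes.

### 5.1 Finding Uncovered Pairs

Call a pair $(s,t)$ of distinct live points *flagged* if $B(s,t)$ contains no point of
$$A_{k_s}\cup\big(N_s\cap\mathrm{Bun}_{k_s}(t)\big).$$

**Claim 5.1.** *If no pair is flagged, the graph is $\alpha$-navigable. If Lemma 4.1(d) holds and $(s,t)$ is flagged, then all live points of $B(s,t)$ lie in $\mathrm{Bun}_{k_s}(t)$, and none lies in $N_s$.*

*Proof.* The first statement follows from the definition and $s\notin B(s,t)$. For the second, suppose a live $u\in B(s,t)$ lies outside the bunch. Then some landmark is ranked no later than $u$. That landmark is in the ball, a contradiction. So the live ball is inside the bunch, and since the pair is flagged, it misses $N_s$. ∎

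**Lemma 5.2.** *We can maintain the adjacency lists, and access to a flagged pair whenever one exists, at the following cost: $\tilde O(n^2)$ per phase, plus $\tilde O(n)$ per level change, plus $\tilde O(n/k_s)$ each time a point is added to a list $N_s$.*

*Proof.* **Data Structure.** For each pair, store the counter
$$\mathrm{cnt}(s,t)=|N_s\cap\mathrm{Bun}_{k_s}(t)\cap B(s,t)|.$$
For each point $u$ and level $k$, store the targets whose level-$k$ bunch contains $u$, and the level-$k$ sources whose private list contains $u$.

For each target $t$ and level $k$, keep two balanced search trees. The first holds $A_k$, ordered by the ranking of $t$. The second holds the level-$k$ sources $s\ne t$ with $\mathrm{cnt}(s,t)=0$, ordered by $r(s,t)$.

A source in the second tree forms a flagged pair with $t$ exactly when its ball does not contain the first landmark, or there is no landmark. The balls are nested, so it suffices to test the first source. We repeat this test whenever either tree changes, and keep a list of the pairs $(t,k)$ for which it finds a flagged pair.

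**Cost.** Inserting or deleting a point, or changing the level of a source, creates or removes $\tilde O(n)$ counters and tree entries. A change to $A_k$ affects $O(n)$ trees and adjacency lists. By Lemma 4.1(b), all landmark changes together cost $\tilde O(n^2)$.

It remains to update the counters. When $u$ joins or leaves $N_s$, visit the targets whose bunch contains $u$. When $u$ joins or leaves a bunch, visit the sources of that level whose list contains $u$. Charge each visit to the membership of $u$ in $N_s$. By Lemma 4.1(a), one such membership is charged $O(h_{k_s})$ times, and each visit takes $O(\log n)$ time. ∎

### 5.2 Full Algorithm

Each source $s$ keeps its own weight $x_u$ for every $u\in\{1,\dots,M\}$, including points that are deleted or not yet inserted. Write $x(B)=\sum_{u\in B}x_u$, and let $Z$ be the total weight. The source also *marks* some indices. Its list $N_s$ always consists of the marked live points.

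> **Algorithm 2: Choosing private neighbors** (all variables belong to $s$)
>
> **StartLevel$(s,k)$.** Set $k_s\gets k$, $\mathit{steps}\gets0$, and $x_u\gets1$ for all $u$. Call StartRound$(s)$.
>
> **StartRound$(s)$.** Set $Z_0\gets Z$ and $\lambda\gets Ck_s\ln n/Z_0$. Erase all marks. Mark each $u$ with probability $1-e^{-\lambda x_u}$.
>
> **Repair.** While there is a flagged pair $(s,t)$:
> 1. Compute $B\gets\mathrm{Bun}_{k_s}(t)\cap B(s,t)$.
> 2. If $x(B)>Z/(2k_s)$, give up.
> 3. Double $x_u$ for every $u\in B$, and increment $\mathit{steps}$.
> 4. If $\mathit{steps}>6k_s\ln M$, call StartLevel$(s,2k_s)$.
> 5. Otherwise, if $Z\ge2Z_0$, call StartRound$(s)$.
> 6. Otherwise, mark each $u\in B$ with probability $1-e^{-\lambda x_u/2}$, keeping existing marks.

To process an update, first update the structures of Lemmas 4.1 and 5.2. If a point $s$ was inserted, call StartLevel$(s,1)$. Then call Repair. At the start of a phase, call Repair only after all of $P_{i_0}$ has been inserted.

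The algorithm also gives up if a level exceeds $2M$, or if the phase exceeds the time bound of Section 5.4. After giving up, it maintains the complete graph for the rest of the phase, which costs $\tilde O(n^2)$ in total.

### 5.3 Correctness and Approximation Factor

By Claim 5.1 and the fallback, the graph is always $\alpha$-navigable. For the degree bound, fix the update sequence.

Each execution of step 3 multiplies $Z$ by at most $1+1/(2k)$, where $k=k_s$. After $m$ steps at level $k$, therefore,
$$Z\le Me^{m/(2k)}.\tag{1}$$
In particular, $Z\le M^4$ whenever a round starts. Since $Z_0$ at least doubles from one round to the next, each level has $O(\log n)$ rounds.

**Lemma 5.3.** *With high probability, parts (c) and (d) of Lemma 4.1 hold at all levels, each round at level $k$ marks at most $6Ck\ln n$ indices, and step 2 never gives up.*

*Proof.* The first statement is a union bound over levels.

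In step 6, the rate $\lambda x_u/2$ is $\lambda$ times the increase in $x_u$. So whenever step 1 begins, the coins tossed for $u$ in the current round have total rate exactly $\lambda x_u$. The total rate of a round is less than $2\lambda Z_0=2Ck\ln n$. Claim 3.1(2) and a union bound give the second statement.

For the third, fix a source $s$, a level, a round number, a target $t$ and a time $i$. The set $B(s,t)\cap P_i$ depends only on the updates. By Claim 3.1(1), the probability that its coins in this round reach total rate $\frac C2\ln n$ without a success is at most $n^{-C/2}$. There are $\tilde O(n^3)$ choices, so with high probability this never happens.

Now suppose that step 2 gives up on $(s,t)$ at time $i$. By Claim 5.1, $B=B(s,t)\cap P_i$, and no point of $B$ is marked. But the coins of $B$ have total rate
$$\lambda x(B)>\frac{\lambda Z_0}{2k}=\frac C2\ln n,$$
which we have just excluded. ∎

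**Lemma 5.4.** *On the event of Lemma 5.3, if $s$ leaves level $k$ at time $i$, then $\mathsf{OPT}_s[i_0,i]>k$.*

*Proof.* Suppose a feasible set $S$ for $[i_0,i]$ has size at most $k$. By Claim 5.1, each of the $m>6k\ln M$ steps at this level doubled an entire live ball $B(s,t)\cap P_j$ with $j\in[i_0,i]$. Each such ball meets $S$. Some point of $S$ was therefore doubled at least $m/k$ times. By (1),
$$2^{m/k}\le Me^{m/(2k)}.$$
Hence $m\le k\ln M/(\ln2-\tfrac12)<6k\ln M$, a contradiction. ∎

So at time $i$, either $k_s=1$ or $k_s<2\,\mathsf{OPT}_s[i_0,i]\le2M$. In particular, the limit on levels is never exceeded.

If $s$ is the only live point, its degree is zero. Otherwise $\mathsf{OPT}_s[i_0,i]\ge1$, and its degree is at most
$$|N_s|+|A_{k_s}|=O(k_s\log n)=O(\log n)\cdot\mathsf{OPT}_s[i_0,i].$$
Since $i_0\ge i-w+1$, this is the bound claimed in Theorem 1.

### 5.4 Running Time

On the event of Lemma 5.3, consider one source during its stay at level $k$.

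- It starts $O(\log n)$ rounds, each taking $O(n)$ time to toss coins.
- It performs $O(k\log n)$ repair steps. Each scans one bunch, in $\tilde O(n/k)$ time.
- It adds $O(k\log^2n)$ points to its private list. By Lemma 5.2, each costs $\tilde O(n/k)$.

The source also checks one mark per update. It thus uses $\tilde O(n)$ time per level.

There are at most $M$ sources and $O(\log n)$ levels. Adding the shared costs in Lemmas 4.1 and 5.2 gives $\tilde O(n^2)$ per phase. We use this bound as the time limit. The limit is then always respected, and with high probability the algorithm does not give up.

Any $w$ consecutive updates meet at most two phases, and the space is bounded by the work of one phase. This proves Theorem 1. ∎

## 6 Hardness

We now prove Theorem 2. We may assume $\varepsilon<1-\gamma$.

### 6.1 Preliminaries

Randomized SETH states that, for every $\delta>0$, there is a clause width for which satisfiability on $\nu$ variables has no bounded-error algorithm with running time $O(2^{(1-\delta)\nu})$. By the sparsification lemma [IPZ01], it suffices to consider formulas with $O(\nu)$ clauses.

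Following [Wil05], split the variables into two parts of size $\lceil\nu/(3-\gamma)\rceil$ and a third part containing the rest. Represent each partial assignment by the $0/1$ vector of clauses that it does not satisfy. This gives lists $\mathcal A,\mathcal B,\mathcal C$ of vectors of dimension $O(\log m)$, where
$$|\mathcal A|=|\mathcal B|=m=2^{\lceil\nu/(3-\gamma)\rceil},\qquad|\mathcal C|\le m^{1-\gamma}.$$
The formula is satisfiable exactly when some triple $(a,b,c)$ is *orthogonal*, meaning that no coordinate equals $1$ in all three vectors.

Pad each vector with zeros to an $\ell\times\ell$ table, where $\ell=O(\sqrt{\log m})$. Choose a prime $q=\Theta(2^{(\log m)^{1/3}})$. For large $m$ we have $q>\ell$. Let $a_j$ be the polynomial over $\mathbb F_q$, of degree less than $\ell$, whose values at $1,\dots,\ell$ are row $j$ of $a$. Define $b_j$ and $c_j$ in the same way, and put
$$F_{abc}=\sum_{j=1}^{\ell}a_jb_jc_j.$$

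Let $\mathcal H$ be the set of polynomials of degree less than $3\ell$ that vanish at $1,\dots,\ell$. Since $q>\ell$, the triple $(a,b,c)$ is orthogonal exactly when $F_{abc}\in\mathcal H$.

### 6.2 The Insertion Sequence

Set $n=\lceil m2^{(\log m)^{0.9}}\rceil$ and $w=\lceil n^\gamma\rceil$. First insert a *source* $s_a$ for each $a\in\mathcal A$, a *set point* $u_b$ for each $b\in\mathcal B$, and a *hub*. Then perform one *stage* for each $(c,H)\in\mathcal C\times\mathcal H$. A stage inserts, in this order:

1. one *reset point*;
2. a *test point* for each $(z,v)\in\mathbb F_q\times\mathbb F_q^\ell$;
3. $w$ *filler points*.

The test point $(z,v)$ is *relevant* to $a$ if $v=(a_1(z),\dots,a_\ell(z))$. It is *accepted* by $b$ if
$$\sum_jv_jb_j(z)c_j(z)=H(z).$$
Each $a$ has exactly $q$ relevant test points in a stage. If $F_{abc}=H$, then $b$ accepts all of them. Otherwise $b$ accepts fewer than $3\ell$ of them.

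Both $|\mathcal H|$ and $q^{\ell+1}$ are $2^{O((\log m)^{5/6})}$. Since $\gamma<1$, the sequence has at most $n$ insertions when $m$ is large.

Call all points other than sources *inner*. Number the sources $1,\dots,m$, and define distances as follows.

| Pair | Distance |
|---|---|
| sources numbered $i$ and $j$ | $\lvert i-j\rvert/m$ |
| $s_a$ and a test point not relevant to $a$ | $3\alpha/2+1/m$ |
| any other pair of a source and an inner point | $3\alpha/2$ |
| the hub and a test point | $3/2$ |
| the hub and any other inner point | $1$ |
| $u_b$ and a test point accepted by $b$ | $1$ |
| a reset point and a test point of an earlier stage | $1$ |
| any other two inner points | $2$ |

This is a metric. The sources lie on a line, and inner distances lie in $[1,2]$. In a mixed triangle, the two sides joining a source to an inner point are at least $3/2$ and differ by at most $1/m$, while the third side lies in $[1/m,2]$. Each distance can be computed on demand in polylogarithmic time.

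### 6.3 Analysis

**Claim 6.1.** *If $F_{abc}=H$, and stage $(c,H)$ ends at time $i$, then $\mathsf{OPT}_{s_a}[i-w+1,i]=O(\alpha\log m)$.*

*Proof.* Only fillers are inserted during this window. For the source $s_a$, the hub covers every inner point except the relevant test points. The current reset point covers the test points of earlier stages. The point $u_b$ covers the relevant test points of the current stage.

To cover the other sources, put $g_1=1$ and $g_{j+1}=\lceil(1+1/\alpha)g_j\rceil$. Take the sources whose numbers differ from that of $s_a$ by some $g_j$. There are $O(\alpha\log m)$ of them. For an integer offset $D$ with $g_j\le D<g_{j+1}$, we have $\alpha(D-g_j)<g_j\le D$, as required. ∎

**Claim 6.2.** *Suppose that the graph at the end of stage $(c,H)$ is $\alpha$-navigable, and that $s_a$ has out-degree less than $q/(3\ell)$. Then $s_a$ has an out-neighbor $u_b$ with $F_{abc}=H$.*

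*Proof.* A relevant test point of the current stage can only be covered by a point at distance less than $3/2$ from it. Such a point is either the test point itself or a set point accepting it. If no out-neighbor $u_b$ has $F_{abc}=H$, each out-neighbor covers fewer than $3\ell$ of the $q$ relevant test points. This contradicts the degree bound. ∎

*Proof of Theorem 2.* Run the supposed algorithm on this sequence. After each stage $(c,H)$, inspect every source $s_a$ of out-degree less than $q/(3\ell)$. For each of its out-neighbors $u_b$, test whether $(a,b,c)$ is orthogonal, and accept if it is. An unsatisfiable formula is never accepted.

If $(a,b,c)$ is orthogonal, consider the end of stage $(c,F_{abc})$. With probability at least $2/3$ the graph is $\alpha$-navigable and, by Claim 6.1, the out-degree of $s_a$ is at most
$$2^{(\log n)^{1/4}}\cdot O(\alpha\log m)<q/(3\ell).$$
By Claim 6.2 we then accept.

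The inspections take $m^{2+o(1)}$ time. The total time is therefore
$$m^{3-\gamma-\varepsilon+o(1)}=2^{(1-\varepsilon/(3-\gamma)+o(1))\nu}.$$
The saving does not depend on the clause width, which contradicts randomized SETH. ∎

## 7 Application to Random Data

We prove Theorem 3 by bounding how much the optimal degree can fluctuate.

Let $s,z_1,z_2,\dots$ be i.i.d. points. Let $S_j$ be an optimal out-neighborhood of $s$ in $\{s,z_1,\dots,z_j\}$, chosen by a fixed rule, and put $\kappa_j=|S_j|$. Let $e_j$ be the conditional probability that $S_j$ misses $B(s,z)$ for a fresh point $z$. The next claim is a sample compression bound [LW86].

**Claim 7.1.** *For $n/4\le j\le n$, we have $\mathbb E[e_j/\kappa_j]=O(\log n/n)$.*

*Proof.* Fix $a\le j/2$ indices, and condition on those points and on $s$. Suppose they miss a fresh target with probability more than $2(a+3)\ln j/j$. Then they cover all the other targets with probability at most $j^{-a-3}$.

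Take a union bound over the at most $j^a$ choices of indices, and over $a$. Except with probability $j^{-2}$, either $\kappa_j>j/2$ or $e_j\le2(\kappa_j+3)\ln j/j$. In both cases $e_j/\kappa_j=O(\log j/j)$. On the exceptional event, $e_j/\kappa_j\le1$. ∎

*Proof of Theorem 3.* **Choosing the sizes.** If $S_j$ covers $z_{j+1}$, then $\kappa_{j+1}\le\kappa_j$. Otherwise one direct edge gives $\kappa_{j+1}\le\kappa_j+1$. Therefore
$$\mathbb E(\ln\kappa_{j+1}-\ln\kappa_j)_+\le\mathbb E[e_j/\kappa_j].$$
By Claim 7.1, the expected total increase of $\ln\kappa_j$ over $n/4\le j<n$ is $O(\log n)$. Since $0\le\ln\kappa_j\le\ln n$, the expected total decrease is also $O(\log n)$. Define
$$V_m=\sum_{j=m-w}^{m-1}\mathbb E(\ln\kappa_j-\ln\kappa_{j+1})_+.$$
The average of $V_m$ over the sizes $m+1\in[n/2,n]$ is $O(w\log n/n)=O(1/\log^2n)$. Call the size $m+1$ exceptional if $V_m>1/\log n$. By Markov's inequality, an $O(1/\log n)$ fraction of the sizes is exceptional.

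**Bounding the window optimum.** Suppose $|P_i|=m+1$ is not exceptional, and fix $s\in P_i$. Let $z_1,\dots,z_j$ be the other points that are live throughout the window. Let $z_{j+1},\dots,z_m$ be the remaining points of $P_i\setminus\{s\}$. The update pattern is fixed, so these points are i.i.d., and $j\ge m-w$.

At most $w$ targets are live for only part of the window, and they are independent of $s,z_1,\dots,z_j$. Let $Y$ be the number of them that $S_j$ fails to cover. Adding direct edges to these targets gives
$$\mathsf{OPT}_s[i-w+1,i]\le\kappa_j+Y.$$
Markov's inequality gives
$$\Pr[Y\ge\kappa_j]\le w\,\mathbb E[e_j/\kappa_j]=O(1/\log^2n)$$
and
$$\Pr[\kappa_j>2\kappa_m]\le V_m/\ln2=O(1/\log n).$$
Outside these events, the window optimum is at most $4\kappa_m=4\,\mathsf{OPT}_s[i,i]$. Now apply Theorem 1. ∎

## 8 Concluding Remarks

Theorems 1 and 2 determine, under randomized SETH, the update-time exponent of the per-vertex problem for every window $n^\gamma$ with $0\le\gamma<1$. Several questions remain. Our degree bound needs an oblivious adversary, our update time is amortized, and the auxiliary structures take $\tilde O(n^2)$ space. We also do not know whether Theorem 2 extends to algorithms that approximate only the total number of edges.

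## References

- **[AAA+09]** N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor. The online set cover problem. *SIAM J. Comput.*, 2009.
- **[AAG+19]** A. Abboud, R. Addanki, F. Grandoni, D. Panigrahi, B. Saha. Dynamic set cover: improved algorithms and lower bounds. *STOC*, 2019.
- **[ARW17]** A. Abboud, A. Rubinstein, R. Williams. Distributed PCP theorems for hardness of approximation in P. *FOCS*, 2017.
- **[AW09]** S. Aaronson, A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM Trans. Comput. Theory*, 2009.
- **[BG95]** H. Brönnimann, M. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete Comput. Geom.*, 1995.
- **[BS80]** J. Bentley, J. Saxe. Decomposable searching problems I. *J. Algorithms*, 1980.
- **[CDF+25]** A. Conway, L. Dhulipala, M. Farach-Colton, R. Johnson, B. Landrum, C. Musco, Y. Shechter, T. Suel, R. Wen. Efficiently constructing sparse navigable graphs. arXiv:2507.13296.
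- **[CDF+26]** A. Conway, L. Dhulipala, M. Farach-Colton, B. Landrum, C. Musco, Y. Shechter, T. Suel, R. Wen. Fast sparse α-navigable graph construction with improved resource augmentation. arXiv:2610.38205.
- **[CJMW19]** Y. Cheng, Z. Jiang, K. Munagala, K. Wang. Group fairness in committee selection. *EC*, 2019.
- **[Cla95]** K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
- **[CZ26]** H. Chen, T. Zhang. Nearly optimal sparse navigable graphs in general metrics. arXiv:2610.40146.
- **[DGM+24]** H. Diwan, J. Gou, C. Musco, C. Musco, T. Suel. Navigable graphs for high-dimensional nearest neighbor search: constructions and limits. arXiv:2405.18680.
- **[GKKP17]** A. Gupta, R. Krishnaswamy, A. Kumar, D. Panigrahi. Online and dynamic algorithms for set cover. *STOC*, 2017.
- **[IPZ01]** R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
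- **[IX23]** P. Indyk, H. Xu. Worst-case performance of popular approximate nearest neighbor search implementations. *NeurIPS*, 2023.
- **[KPW25]** S. Khanna, A. Padaki, E. Waingarten. Sparse navigable graphs for nearest neighbor search: algorithms and hardness. arXiv:2507.14060.
- **[LW86]** N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- **[MY20]** Y. Malkov, D. Yashunin. Efficient and robust approximate nearest neighbor search using hierarchical navigable small world graphs. *IEEE TPAMI*, 2020.
- **[RZ12]** L. Roditty, U. Zwick. Dynamic approximate all-pairs shortest paths in undirected graphs. *SIAM J. Comput.*, 2012.
- **[SDK+19]** S. J. Subramanya, Devvrit, R. Kadekodi, R. Krishnaswamy, H. V. Simhadri. DiskANN: fast accurate billion-point nearest neighbor search on a single node. *NeurIPS*, 2019.
- **[SSKS21]** A. Singh, S. J. Subramanya, R. Krishnaswamy, H. V. Simhadri. FreshDiskANN: a fast and accurate graph-based ANN index for streaming similarity search. arXiv:2105.09613.
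- **[TZ01]** M. Thorup, U. Zwick. Compact routing schemes. *SPAA*, 2001.
- **[Wil05]** R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.*, 2005.
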